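# TEMPORAL ALIASING IS UNIVERSAL: A COMPUTATIONAL NYQUIST THRESHOLD FOR UNSEEN-TIME CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controlled continuous-time Markov chain with $S$ states and exit rates at most $\Lambda$ is observed at durations that generate $h\mathbb Z$, and must be controlled at another duration. For $\Lambda h<\pi$ the observations determine the generators, and control takes polynomial time. We show that for every $\Lambda h>\pi$ the generators of one rational stochastic matrix can form, up to homeomorphism, any compact semialgebraic set. The construction makes Elfving's embedding problem hard for the existential theory of the reals, and NP-hard at constant accuracy in the maximum row-sum norm. It also places a computational threshold at $\Lambda h=\pi$. Above it, for every target outside $h\mathbb Z$, there are two-action, one-step problems whose generators are uniquely and stably identified and which $O(S\log S)$ queries solve. Yet no polynomial-time learner gets below a fixed positive regret on them ($0.1$ at target $h/2$) unless $\mathsf{NP}=\mathsf{RP}$. A second duration $(1+\kappa)h$, with $\kappa$ small, restores tractability at a price. On these problems $O(\kappa^{-2}S\log S)$ queries then suffice in time polynomial in $S$ and $1/\kappa$, while under the randomized Exponential Time Hypothesis subexponential-time learners need $\Omega(\kappa^{-2}S)$. The critical case $\Lambda h=\pi$ is left open.

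## 1 INTRODUCTION

We work in the endpoint model of Anonymous (2027). A query selects a state, an action $a$ and a source duration $\Delta\in D$, and returns one draw from the corresponding row of $e^{\Delta Q_a}$. The policy is deployed under $e^{\tau_\star Q_a}$, which cannot be sampled.

That paper shows that the source kernels determine the semigroup on the closed additive group $\mathcal T(D)$ generated by $D$. When $\mathcal T(D)=h\mathbb Z$, several generators may fit the data. It proposes to plan over this *fiber* of generators and to resolve only the ambiguity that changes the decision. Its algorithms treat a tabulated finite family and one circulant family. Whether the proposal can be carried out efficiently for general chains is left open.

We answer this question away from a single value of $\Lambda h$:

> Once $\Lambda h$ exceeds $\pi$, a fiber can encode any bounded system of polynomial inequalities. The data may then determine the target action stably while no efficient learner can find it, unless $\mathsf{NP}=\mathsf{RP}$.

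**Contributions.** (i) *Universality of fibers.* At every rate bound above $\pi/h$, every compact semialgebraic set is homeomorphic to the set of all generators of a rational stochastic matrix. Deciding whether a fiber is nonempty is $\exists\mathbb R$-hard, as is deciding whether it contains conflicting target actions. Embeddability remains NP-hard at an accuracy independent of the dimension.

(ii) *A sharp computational threshold.* Unseen-time control is polynomial if $\tau_\star\in\mathcal T(D)$ or $\Lambda h<\pi$. If $\tau_\star\notin h\mathbb Z$ and $\Lambda h>\pi$, it is not polynomial unless $\mathsf{NP}=\mathsf{RP}$, even on sparse instances that are statistically easy.

(iii) *A time–query tradeoff.* Suppose that all source ratios $\Delta/h$ are bounded and lie within $\kappa$ of positive integers. Under the randomized Exponential Time Hypothesis, time $T$ and query count $N$ on the hard instances satisfy $\log T+C\kappa^2N\ge cS$ for infinitely many $S$. For two clocks and small $\kappa$, an efficient learner matches the query bound up to a factor $\log S$.

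**What can an efficient learner do?**

| Regime | Outcome |
|---|---|
| $\tau_\star\in\mathcal T(D)$, or $\Lambda h<\pi$ | Control every model in polynomial time. |
| $\tau_\star\notin h\mathbb Z$ and $\Lambda h>\pi$ | Fail on some stably identified models, unless $\mathsf{NP}=\mathsf{RP}$. |
| The same models with clocks $h$ and $(1+\kappa)h$ | Succeed with about $S/\kappa^2$ queries, although $O(S\log S)$ carry enough information. |

**Scope.** The hardness results are worst-case statements as $S$ grows. We prove $\exists\mathbb R$-hardness, not membership. The stability constants are independent of $S$ but are not explicit.

## 2 MODEL AND THE TRACTABLE REGIME

Let $\mathsf{Gen}_S$ be the set of real $S\times S$ matrices with nonnegative off-diagonal entries and zero row sums. Let $\mathsf{Gen}_S(\Lambda)$ be the subset with exit rates $-Q(x,x)\le\Lambda$. The norm $\|\cdot\|$ is the maximum absolute row sum. For a stochastic matrix $P$, put
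$$\mathcal L(P):=\{Q\in\mathsf{Gen}_S:e^Q=P\}.$$
This definition imposes no rate bound. The matrix $P$ is *embeddable* if $\mathcal L(P)\ne\varnothing$.

A model assigns a generator $Q_a\in\mathsf{Gen}_S(\Lambda)$ to each of $A$ actions. The target task has horizon $H$, known rational rewards, and returns in $[0,1]$. The regret of a policy is its largest value loss over states and stages.

A learner is a randomized algorithm that receives the task, makes adaptive queries and outputs a policy. It *$\varepsilon$-solves* a family if, on every member, its regret is at most $\varepsilon$ with probability at least $2/3$. Except in Section 6, the finite set $D$ and the numbers $\tau_\star,\Lambda$ are fixed, positive and computable in polynomial time. When $\mathcal T(D)=h\mathbb Z$, write $r=\tau_\star/h$.

**Proposition 2.1 (Tractable regime).** *Suppose that $\tau_\star\in\mathcal T(D)$, or that $\mathcal T(D)=h\mathbb Z$ with $\Lambda h<\pi$. Then one learner $\varepsilon$-solves all models in time polynomial in $S,A,H,1/\varepsilon$ and the length of the task description.*

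This is the effective form of the identification results of Anonymous (2027), and we include it to locate the threshold. Appendix C gives the proof.

From now on we rescale time so that $h=1$, restoring $h$ in Theorems 5.1 and 6.1.

## 3 UNIVERSAL FIBERS AT EVERY RATE ABOVE NYQUIST

Fix $\Lambda>\pi$. Choose $\lambda$ and $\omega$ with
$$0<\lambda\le\min\Big\{\frac1{100},\frac{\Lambda-\pi}4\Big\},\qquad e^{-\lambda}\in\mathbb Q,\qquad \omega\in\lambda\mathbb Z\cap[\pi+\lambda,\pi+2\lambda). \tag{1}$$
Then $\omega+2\lambda<\min\{\Lambda,3.2\}$. For $J=\begin{pmatrix}\alpha&\beta\\ \zeta&-\alpha\end{pmatrix}$ define the four-state *rotor*
$$G(J):=-\Big(\omega+\frac{3\lambda}2\Big)I+\frac12\begin{pmatrix}
\pi\alpha&\omega+\pi\beta&\lambda-\pi\alpha&\omega-\pi\beta\\
\omega+\pi\zeta&-\pi\alpha&\omega-\pi\zeta&\lambda+\pi\alpha\\
\lambda-\pi\alpha&\omega-\pi\beta&\pi\alpha&\omega+\pi\beta\\
\omega-\pi\zeta&\lambda+\pi\alpha&\omega+\pi\zeta&-\pi\alpha
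\end{pmatrix}, \tag{2}$$
and the parameter set
$$\mathcal B:=\{J:\ \alpha^2+\beta\zeta=-1,\ \ \pi|\alpha|\le\lambda,\ \ \pi|\beta|\le\omega,\ \ \pi|\zeta|\le\omega\}.$$

The inequalities say exactly that the off-diagonal entries of $G(J)$ are nonnegative. The equation says that $J^2=-I$, which makes $e^{G(J)}$ independent of $J$. The set $\mathcal B$ contains $\pm R$, where $R=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. These two choices are slightly leaky versions of a directed four-cycle and its reversal.

A *rotor system* has unknowns $\mathbf J=(J_1,\dots,J_n)\in\mathcal B^n$ and constraints
$$\ell_j(\mathbf J):=\sum_{i\in I_j}p_{ji}^\top J_iq_{ji}\ge0\qquad(j=1,\dots,m), \tag{3}$$
where $\varnothing\ne I_j\subseteq[n]$ and $p_{ji},q_{ji}\in\mathbb Q^2\cap[-1,1]^2$. It has *degree at most $d$* if every $|I_j|\le d$ and every $i$ lies in at most $d$ sets $I_j$.

**Theorem 3.1 (Exact realization).** *Fix $\Lambda>\pi$. From any rotor system one can compute in polynomial time a rational stochastic matrix $P$ on $S=4n+2m+1$ states with the following property. There is an injective affine map $\mathbf J\mapsto Q(\mathbf J)$ such that*
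$$\mathcal L(P)=\{Q(\mathbf J):\mathbf J\in\mathcal B^n\text{ satisfies (3)}\}\subseteq\mathsf{Gen}_S(\Lambda).$$

**Proof mechanism.** Each constraint receives an inlet state that feeds its rotors and an absorbing outlet state that they feed. Changing the $J_i$ changes how much mass passes from inlet to outlet through the rotors. To keep the time-one kernel fixed, the direct inlet-to-outlet rate must compensate. We arrange for that rate to be a positive multiple of $\ell_j(\mathbf J)$, so the Markov property enforces (3). The couplings can be arbitrarily weak, which is why any excess of $\Lambda$ over $\pi$ is enough. Appendix A gives the proof.

**Theorem 3.2 (Universality).** *Fix $\Lambda>\pi$. Let $K\subset\mathbb R^k$ be compact and defined by finitely many non-strict polynomial inequalities with rational coefficients. There is a rational stochastic matrix $P$ with $\mathcal L(P)\subseteq\mathsf{Gen}_S(\Lambda)$, and an affine map that carries $\mathcal L(P)$ bijectively onto $K$ with polynomial inverse. Every compact semialgebraic set is homeomorphic to such an $\mathcal L(P)$.*

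The nonlinearity comes from the slice $\zeta=-1$, on which $\beta=1+\alpha^2$. One rotor thus stores a real number together with its square. The constant $\pi$ cannot be lowered, because the exponential is injective on $\mathsf{Gen}_S(\Lambda)$ for $\Lambda<\pi$ (Anonymous, 2027, Proposition 2.2).

## 4 EXACT AND APPROXIMATE FIBER DECISIONS

We attach one control task to the construction. It has one step, no stage reward, and two actions with $Q_{\rm safe}=0$ and $Q_{\rm risk}=Q(\mathbf J)$. The terminal reward is $(\frac12,1,\frac12,0)$ on each rotor and $\frac12$ elsewhere. Call the first state of rotor $i$ its *witness*. At this state the risky value minus the safe value is
$$\tfrac12e^{-(\omega+2\lambda)r}\sin(\pi r)\,\beta_i. \tag{4}$$
For $J_i=\pm R$ and noninteger $r>0$, its absolute value exceeds
$$\gamma_r:=\tfrac12e^{-3.2r}|\sin\pi r|.$$
This bound does not depend on $\Lambda$, and $\gamma_{1/2}>0.1$.

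The *decision radius* of given source kernels is the least worst-case expected regret of a randomized policy over all models with those kernels. It is the oracle quantity in Theorem 4.1 of Anonymous (2027). The class $\exists\mathbb R\supseteq\mathsf{NP}$ consists of the problems that reduce in polynomial time to real solvability of systems of polynomial inequalities with integer coefficients.

**Theorem 4.1 (Exact decisions).** *Fix $\Lambda>\pi$ and a noninteger $r>0$. The following problems are $\exists\mathbb R$-hard.*

1. *Decide whether a rational stochastic matrix $P$ is embeddable, even under the promise $\mathcal L(P)\subseteq\mathsf{Gen}_S(\Lambda)$.*
2. *For $D=\{1\}$, a two-action one-step task, and realizable rational source kernels, decide whether the decision radius is at least $\gamma_r/2$, under the promise that it is otherwise zero.*

Exact hardness need not matter to a learner, since it could rest on differences too small to sample. The next theorem removes that possibility for Boolean constraints. Call a CNF formula *sparse* if each clause has one to three literals on distinct variables and each variable occurs in one to three clauses.

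**Theorem 4.2 (Stable encoding).** *Fix $\Lambda>\pi$. From a sparse formula $\varphi$ one can compute in polynomial time a rational stochastic matrix $P_\varphi$. Its dimension $S$ is linear in the number of clauses, it has $O(1)$ nonzero entries per row, and*
$$\mathcal L(P_\varphi)=\{Q_\sigma:\sigma\text{ satisfies }\varphi\}\subseteq\mathsf{Gen}_S(\Lambda).$$
*In $Q_\sigma$, the rotor of variable $i$ has $J_i=\sigma_iR$, where $\sigma_i=\pm1$ is its truth value.*

*For every $\eta>0$ there is $\xi>0$, depending only on $\eta$ and $\Lambda$, such that for every $Q\in\mathsf{Gen}_S$,*
$$\|e^Q-P_\varphi\|\le\xi\quad\Longrightarrow\quad\|Q-Q_\sigma\|\le\eta\ \text{ for some satisfying assignment }\sigma. \tag{5}$$

**Proof mechanism.** A theorem of Glück (2021) bounds the rates of any $Q$ in (5), independently of $S$. Such a $Q$ nearly inherits the zero pattern of $P_\varphi$. It can therefore be examined on one bounded patch per clause. There are finitely many types of patch, so compactness gives a common modulus. Overlapping patches agree on their shared variables. Appendix B gives the details.

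**Corollary 4.3 (Constant accuracy).** *For every $\Lambda>\pi$ there is $\xi_0>0$ such that it is NP-hard to distinguish rational stochastic matrices with a generator in $\mathsf{Gen}_S(\Lambda)$ from those at $\|\cdot\|$-distance at least $\xi_0$ from every embeddable matrix.*

## 5 THE COMPUTATIONAL THRESHOLD FOR UNSEEN-TIME CONTROL

Let $\mathcal H$ be the family of models with $Q_{\rm safe}=0$ and $Q_{\rm risk}=Q_\sigma/h$, where $\sigma$ is the *unique* satisfying assignment of a sparse formula. Each model carries the task of Section 4.

**Theorem 5.1 (Identified but intractable).** *Let $\mathcal T(D)=h\mathbb Z$, $\Lambda h>\pi$ and $r=\tau_\star/h\notin\mathbb Z$. The family $\mathcal H$ has exit rates at most $\Lambda$ and the following properties.*

1. *The source kernels determine both generators among all generators. For every $\eta>0$ there is $\xi>0$, independent of $S$, such that generators matching the source kernels to within $\xi$ lie within $\eta$ of the true ones.*
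2. *For every fixed $\varepsilon>0$, minimum-distance fitting over $\mathsf{Gen}_S(\Lambda)$ $\varepsilon$-solves $\mathcal H$ with $O(S\log S)$ nonadaptive queries.*
3. *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner $\gamma_r$-solves $\mathcal H$, even if it is given the source kernels exactly.*

Together with Proposition 2.1, this covers every $(D,\tau_\star,\Lambda)$ except noninteger target ratios at $\Lambda h=\pi$. Part 3 applies to every learner, whether or not it estimates a generator.

The hard models have no alias at all. Exponentially many real logarithms fit the data, and nonnegativity of the rates eliminates all but one. The difficulty lies in finding that one. Remark C.1 shows that hardness does not depend on absorbing states in the risky chain or on measuring regret uniformly over states.

## 6 LEGAL DESIGN UNDER A TIME BUDGET

Anonymous (2027, Theorem 6.2) shows on a circulant family that a clock at distance $\kappa$ from a harmful resonance costs a factor $\kappa^{-2}$ in queries. On $\mathcal H$ there is no such statistical cost, since the resonant clock $h$ alone is sufficient. The same factor returns as the cost of efficiency.

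The randomized Exponential Time Hypothesis (rETH) states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{c_0n})$. In part 1 below, a query specifies its ratio $\Delta/h$ accurately enough to read off the nearest integer.

**Theorem 6.1 (Time–query tradeoff).** *Fix $\Lambda h>\pi$, a noninteger $r>0$ and an integer $u_0\ge1$. Let $\kappa=\kappa(S)\in(0,1/4]$.*

1. *Under rETH there are $c,C>0$ with the following property. Suppose a learner $\gamma_r$-solves $\mathcal H$ in time $T(S)$ with at most $N(S)$ adaptive queries, all at ratios within $\kappa$ of $\{1,\dots,u_0\}$. Then*
$$\log T+C\kappa^2N\ge cS\qquad\text{for infinitely many }S. \tag{6}$$
2. *Let $D=\{h,(1+\kappa)h\}$ with $\kappa$ known. Consider all two-action one-step problems over $\mathsf{Gen}_S(\Lambda)$ in which each row of $e^{hQ_a}$ has at most $s$ nonzero entries, for a known $s\le S$. For each fixed $\varepsilon>0$ there is $\kappa_0>0$ such that, for $\kappa\le\kappa_0$, one learner $\varepsilon$-solves these problems with $O(Ss+\kappa^{-2}S\log S)$ queries. Its time is polynomial in the task size and $1/\kappa$.*

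For example, take the two clocks with $\kappa=S^{-b}$, for a positive integer $b$. On $\mathcal H$, unrestricted learners use $O(S\log S)$ queries, and a polynomial-time learner uses $O(S^{1+2b}\log S)$. Under rETH, no learner running in time $2^{o(S)}$ succeeds with $o(S^{1+2b})$ queries. The gap between statistical and efficient query complexity can thus be any power of $S$.

**Proof mechanism.** A simulator that knows only the formula can answer every query at the nearest integer ratio. This changes each response by $O(\kappa^2)$ in $\chi^2$-divergence. The learner therefore still finds the assignment with probability of order $e^{-C\kappa^2N}$. Success can be verified, so repetition solves the formula. Appendix D proves both parts.

## 7 RELATED WORK, SCOPE, AND CONCLUSION

**Positioning.** The embedding problem goes back to Elfving (1937) and Kingman (1962). Speakman (1967) found two generators with a common kernel. Davies (2010) and Baake & Sumner (2020) describe the structure theory. Hansen & Sargent (1983) observed, for linear Gaussian models, that positivity eliminates aliases.

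The closest result is that of Cubitt, Eisert & Wolf (2012), who prove NP-hardness of a weak-membership form of the embedding problem in which the tolerance is part of the input. The idea of storing Boolean variables in logarithm branches and clauses in sign conditions is theirs. Bausch & Cubitt (2016) adapt it to stochastic square roots. We obtain hardness at constant tolerance, with sparse rows, at every rate bound above $\pi$. We also couple the continuous families of logarithms at a repeated eigenvalue, which gives $\exists\mathbb R$-hardness and universality in the sense initiated by Mnëv (1988).

The control model and decision radius are from Anonymous (2027). Our rotor and its reward deform the four-state cycle in that paper's Appendix E.5. Separations between statistical and efficient sample complexity go back to Decatur, Goldreich & Ron (1999). Kane et al. (2022) use uniquely satisfiable formulas, and a simulator that does not know the solution, to prove hardness of reinforcement learning with linear function approximation. We use both devices for tabular problems of horizon one.

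**Scope and conclusion.** We do not settle $\Lambda h=\pi$, average-case complexity, or the logarithmic gap in Theorem 6.1. In the worst case, under the stated complexity assumptions, identifying the target answer is not a sufficient criterion for choosing source times. Above the Nyquist rate an efficient learner may have to spend most of its queries excluding logarithms that are not Markov generators at all.

## A REALIZATION AND UNIVERSALITY PROOFS

### A.1 Rotor algebra

Let $U=\binom{I_2}{-I_2}\in\mathbb R^{4\times2}$ and $v=(1,-1,1,-1)^\top$. The matrices $\Pi_0=\mathbf 1\mathbf 1^\top/4$, $\Pi_1=UU^\top/2$ and $\Pi_2=vv^\top/4$ are complementary orthogonal projections, and $U^\top U=2I$. Comparing entries with (2) gives
$$G(J)=-\lambda\Pi_0-(\omega+2\lambda)\Pi_1-(2\omega+\lambda)\Pi_2+\tfrac\pi2UJU^\top. \tag{7}$$
Thus all row and column sums of $G=G(J)$ equal $-\lambda$, and
$$(G+2\lambda I)U=U(\pi J-\omega I),\qquad U^\top(G+2\lambda I)=(\pi J-\omega I)U^\top. \tag{8}$$
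For $J\in\mathcal B$ we have $e^{\pi tJ}=\cos(\pi t)I+\sin(\pi t)J$. Hence
$$e^{G(J)}=P_{\rm rot}:=e^{-\lambda}\Pi_0-e^{-\omega-2\lambda}\Pi_1+e^{-2\omega-\lambda}\Pi_2,$$
which is rational by (1).

**Lemma A.1.** *If a real $4\times4$ matrix $G'$ has nonnegative off-diagonal entries and $e^{G'}=P_{\rm rot}$, then $G'=G(J)$ for some $J\in\mathcal B$.*

*Proof.* The matrix $G'$ commutes with $P_{\rm rot}$, hence with its spectral projections $\Pi_0,\Pi_1,\Pi_2$. On the two one-dimensional ranges it acts by real scalars, which must be $-\lambda$ and $-2\omega-\lambda$. So $G'$ has the form (7) for a real $2\times 2$ matrix $J$ with $e^{\pi J}=-I$.

The eigenvalues of $J$ are then $\pm ik$ with $k$ odd. Thus $J$ is traceless and (2) applies. Nonnegativity gives the three inequalities defining $\mathcal B$. Finally, $k^2=-\alpha^2-\beta\zeta\le(\omega/\pi)^2<9$, so $k^2=1$. ∎

### A.2 Construction

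Take a rotor system of degree at most $d$ and put $\delta=1/(d\lceil20/\lambda\rceil)$. The states are $m$ inlets, $n$ rotors of four states each, $m$ outlets, and a cemetery $\partial$.

Define rational matrices $W$, $Z$, $Y$ of sizes $m\times4n$, $4n\times m$, $m\times m$ by
$$W_{ji}=\delta(\mathbf 1-\delta Up_{ji})^\top\quad(i\in I_j),\qquad Z_{ik}=\delta(\mathbf 1+\delta Uq_{ki})\quad(i\in I_k),$$
$$Y_{jk}=\delta^2\sum_{i\in I_j\cap I_k}\Big(2+\delta^2\frac\omega\lambda\,p_{ji}^\top q_{ki}+\frac12 1_{\{j\ne k\}}\Big).$$
All other blocks of $W$ and $Z$ are zero. For $\mathbf J\in\mathcal B^n$ let $\mathbf G=\bigoplus_iG(J_i)$ and
$$V=\begin{pmatrix}I&W&Y\\0&I&Z\\0&0&I\end{pmatrix},\qquad
\bar Q(\mathbf J):=V\begin{pmatrix}-2\lambda I&0&0\\0&\mathbf G&0\\0&0&0\end{pmatrix}V^{-1}
=\begin{pmatrix}-2\lambda I&Q^{\rm in}&Q^{\rm dir}\\0&\mathbf G&Q^{\rm out}\\0&0&0\end{pmatrix}.$$
Multiplication gives $Q^{\rm in}=W(\mathbf G+2\lambda I)$, $Q^{\rm out}=-\mathbf GZ$ and $Q^{\rm dir}=2\lambda Y-Q^{\rm in}Z$. By (8) and $U^\top\mathbf 1=0$, the possibly nonzero blocks are
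$$\begin{aligned}
Q^{\rm in}_{ji}&=\delta\big(\lambda\mathbf 1^\top-\delta\,p_{ji}^\top(\pi J_i-\omega I)U^\top\big)&&(i\in I_j),\\
Q^{\rm out}_{ik}&=\delta\big(\lambda\mathbf 1-\delta\,U(\pi J_i-(\omega+2\lambda)I)q_{ki}\big)&&(i\in I_k),\\
Q^{\rm dir}_{jk}&=\delta^2\sum_{i\in I_j\cap I_k}\big(\lambda1_{\{j\ne k\}}+2\pi\delta^2p_{ji}^\top J_iq_{ki}\big).
\end{aligned}$$
In particular,
$$Q^{\rm dir}_{jj}=2\pi\delta^4\,\ell_j(\mathbf J). \tag{9}$$

Let $Q(\mathbf J)$ be obtained from $\bar Q(\mathbf J)$ by adding a zero row for $\partial$ and a column that makes every row sum zero. This map is affine and injective. The matrix $P:=e^{Q(\mathbf J)}$ has unit row sums, $\partial$ is absorbing, and deleting $\partial$ leaves
$$\bar P=V\,\mathrm{diag}\big(e^{-2\lambda}I,\ I_n\otimes P_{\rm rot},\ I\big)\,V^{-1}. \tag{10}$$
So $P$ is rational, independent of $\mathbf J$, and computable in polynomial time.

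**Lemma A.2.** *For $\mathbf J\in\mathcal B^n$ we have $\|Q(\mathbf J)\|\le7$. The matrix $Q(\mathbf J)$ is a generator exactly when (3) holds, and it then lies in $\mathsf{Gen}_S(\Lambda)$. The matrix $P$ is stochastic whether or not (3) is solvable.*

*Proof.* The absolute row and column sums of $\pi J_i$ are below $3.2$. Hence the vectors $p^\top(\pi J_i-\omega I)$ and $(\pi J_i-(\omega+2\lambda)I)q$ have entries of modulus below $7$, and $|2\pi p^\top J_iq|<13$.

Since $\delta\le\lambda/(20d)$, the displayed blocks of $Q^{\rm in}$ and $Q^{\rm out}$ have entries in $[\delta\lambda/2,2\delta\lambda]$. Each summand of $Q^{\rm dir}_{jk}$ has modulus at most $2\delta^2\lambda$ and is nonnegative if $j\ne k$.

A row of $(Q^{\rm in},Q^{\rm dir})$ therefore has absolute sum at most $8d\delta\lambda+2d^2\delta^2\lambda\le\lambda$. A row of $Q^{\rm out}$ has sum at most $2d\delta\lambda\le\lambda$. It follows that all rates into $\partial$ are nonnegative, so only the off-diagonal entries (9) can be negative. Diagonal entries have modulus at most $\omega+2\lambda$. Inlet rows have absolute sum at most $6\lambda$, and rotor rows at most $6.4$. This proves the claims about $Q(\mathbf J)$.

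The possibly negative rates lead to absorbing states. Thus only the entry of $P$ from inlet $j$ to outlet $j$ could be negative. Started at inlet $j$, the mass in rotor $i\in I_j$ at time $t\le1$ is
$$4\delta\lambda\int_0^te^{-2\lambda u-\lambda(t-u)}\,du\ge2\delta\lambda t.$$
This rotor contributes at least $\int_0^1 2\delta\lambda t\cdot\frac{\delta\lambda}2\,dt=\delta^2\lambda^2/2$ to that entry. The direct rate contributes at least $-13\delta^4|I_j|$. The total is positive because $13\delta^2<\lambda^2/2$. ∎

We can now verify (4). The reward minus $\frac12$ equals $\frac12Ue_2$ on each rotor and zero elsewhere. No rotor can be reached from another. By (8), the risky advantage at witness $i$ is
$$\tfrac12e_1^\top e^{rG(J_i)}Ue_2=\tfrac12e^{-(\omega+2\lambda)r}(e^{\pi rJ_i})_{12},$$
which is (4).

### A.3 There are no other generators

Choose a set $\mathcal I$ of rotors and a set $\mathcal M$ of constraints with $I_j\subseteq\mathcal I$ for all $j\in\mathcal M$. The associated *patch* $F$ consists of these rotors, the inlets in $\mathcal M$, every outlet $k$ with $I_k\cap\mathcal I\ne\varnothing$, and $\partial$.

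None of $V$, $Q(\mathbf J)$, $P$ has a nonzero entry from $F$ to its complement. The identities above therefore hold for their restrictions to $F$, denoted by a subscript. The restriction $Q(\mathbf J)_F$ depends only on $(J_i)_{i\in\mathcal I}$.

**Lemma A.3.** *For every patch,*
$$\mathcal L(P_F)=\{Q(\mathbf J)_F:\mathbf J\in\mathcal B^{\mathcal I},\ \ell_j(\mathbf J)\ge0\text{ for all }j\in\mathcal M\}.$$

*Proof.* The inclusion $\supseteq$ follows from the sign analysis in Lemma A.2.

For any generator $Q'$ with exit rates at most $L$, expanding $e^{Q'}=e^{-L}e^{Q'+LI}$ gives
$$Q'(x,y)\le e^L\,e^{Q'}(x,y)\qquad(x\ne y). \tag{11}$$
So any $Q'\in\mathcal L(P_F)$ vanishes off the diagonal wherever $P_F$ does. In particular, the outlets and $\partial$ are absorbing.

Deleting $\partial$ leaves a block upper triangular matrix $\bar Q'$. Its inlet block is diagonal, its rotor block is a direct sum of $4\times4$ matrices, and its outlet block is zero. Diagonal blocks exponentiate separately. By (10) and Lemma A.1, they are $-2\lambda I$, $\bigoplus_{i\in\mathcal I}G(J_i)$ with $J_i\in\mathcal B$, and $0$.

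The matrix $V_F^{-1}\bar Q'V_F$ commutes with its exponential $\mathrm{diag}(e^{-2\lambda}I,I\otimes P_{\rm rot},I)$. These three blocks have disjoint spectra, so $V_F^{-1}\bar Q'V_F$ is block diagonal. Conjugation by the unit block triangular matrix $V_F$ preserves the diagonal blocks of $\bar Q'$. Hence $Q'=Q(\mathbf J)_F$, and (9) gives the constraints. ∎

*Proof of Theorem 3.1.* The whole state space is a patch. Apply Lemmas A.2 and A.3. ∎

### A.4 Polynomial inequalities

A rational linear form in $(\alpha_i,\beta_i)$ equals $e_1^\top J_iq$ for a rational vector $q$. Also $\zeta_i=e_2^\top J_ie_1$ and $\beta_i+\zeta_i=\mathbf 1^\top J_i\mathbf 1$. After positive rescaling, and with equations written as pairs of inequalities, all constraints below have the form (3). Note that on $\mathcal B$,
$$\alpha=0,\ \ \beta+\zeta=0\quad\Longleftrightarrow\quad J=\pm R. \tag{12}$$

Use (12) and $\beta_0\ge0$ to fix a reference rotor $J_0=R$. Fix a rational $\rho\in(0,\lambda/\pi]$. On further rotors impose $\zeta_i=\zeta_0$ and $\rho\beta_0\pm\alpha_i\ge0$. The solutions are exactly
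$$J_i=\begin{pmatrix}\rho z_i&1+\rho^2z_i^2\\-1&-\rho z_i\end{pmatrix},\qquad z_i\in[-1,1].$$
All of these lie in $\mathcal B$, since $\pi(1+\rho^2)\le\pi+\lambda\le\omega$. We have
$$1=\beta_0,\qquad z_i=\alpha_i/\rho,\qquad z_i^2=(\beta_i-\beta_0)/\rho^2. \tag{13}$$
Thus every rational linear inequality in $1$, the $z_i$ and the $z_i^2$ is a rotor constraint.

*Proof of Theorem 3.2.* Since $2yy'=(y+y')^2-y^2-y'^2$, the polynomials defining $K$ can be evaluated by a sequence of rational affine combinations and squarings. Introduce one variable for each coordinate and each intermediate value. Impose the defining equation of each step and the final inequalities.

All these values are bounded on $K$. Dividing them by a common integer bound produces a system of the type allowed by (13). Its solution set is a scaled graph of a polynomial map over $K$. Apply Theorem 3.1. By (2), each $z_i$ is an affine function of a generator entry, and the generator is a polynomial in the $z_i$. This proves the first claim.

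Every compact semialgebraic set is homeomorphic to a finite simplicial complex, by the triangulation theorem. Such a complex is the set of $z\ge0$ with $\sum_iz_i=1$ and $\prod_{i\in E}z_i=0$ for every non-face $E$. The first claim applies to it. ∎

## B FIBER DECISION PROOFS

### B.1 Exact decisions

*Proof of Theorem 4.1.* The problem ETR-INV asks whether a system of equations of the forms $y=1$, $y+y'=y''$ and $yy'=1$ has a solution with all variables in $[1/2,2]$. It is $\exists\mathbb R$-complete (Abrahamsen et al., 2022).

Add a switch rotor $J_*=\pm R$ using (12), and put $t=(\beta_0+\beta_*)/2\in\{0,1\}$. Modify the system as follows.

- Impose $t/2\le y\le2t$ on each original variable.
- Replace $y=1$ by $y=t$, and keep the additions.
- Replace $yy'=1$ by $w=y+y'$ and $w^2-y^2-y'^2=2t$, with a new variable $w$.

After dividing these variables by $4$, (13) turns this into a rotor system of polynomial size. For $t=0$ it has exactly one solution, in which all these variables vanish. For $t=1$ its solutions correspond to those of the ETR-INV instance. Adding the constraint $\beta_*\ge0$ and applying Theorem 3.1 proves part 1.

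For part 2, omit that last constraint and use the source kernels $(I,P)$. They are realizable, and $\mathcal L(I)=\{0\}$ by (11). If the instance is unsolvable, the model is unique and the radius is zero.

Otherwise both values of $J_*$ occur. By (4), they require opposite actions at the switch's witness. A policy that plays risky there with probability $p$ has worst-case expected regret at least $\max\{p,1-p\}\gamma_r\ge\gamma_r/2$. ∎

### B.2 Stable encoding

We use the following finite-dimensional case of Glück (2021, Theorem 1.3).

> For every $M\ge1$ there is $L(M)<\infty$, independent of $S$, such that every $Q\in\mathsf{Gen}_S$ with $\sup_{t\ge-1}\|e^{tQ}\|\le M$ satisfies $\|Q\|\le L(M)$.

*Proof of Theorem 4.2.* Give each variable a rotor constrained by (12), so that $J_i=\sigma_iR$. Give each clause a private rotor constrained to equal $R$, and write $\beta_{\rm cl}$ for its $\beta$-entry. For a clause with $k$ literals of signs $s_i=\pm1$, impose
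$$\tfrac12\Big(\sum_is_i\beta_i+(k-1)\beta_{\rm cl}\Big)\ge0.$$
This fails exactly when all its literals are false. The system has degree at most $7$. Apply the construction with $d=7$. Each row of $P_\varphi$ has at most $2+4d+d^2$ nonzero entries. Theorem 3.1 gives everything except (5).

Suppose that $\|e^Q-P_\varphi\|\le\xi\le e^{-7}/2$. We may assume $\eta\le1$.

*Step 1: bounded rates.* Lemma A.2 gives $\|P_\varphi^{-1}\|\le e^7$, so a Neumann series gives $\|e^{-Q}\|\le2e^7$. For $t\ge-1$ we have $e^{tQ}=e^{(t+1)Q}e^{-Q}$, and the first factor is stochastic. Hence $\|Q\|\le L:=L(2e^7)$.

*Step 2: localization.* For each clause, form the patch $F$ whose rotors are its variable rotors and its private rotor. Its constraints are the clause constraint and the constraints that restrict these rotors to $\pm R$ or $R$. These patches cover all states.

Let $Q^F$ be the generator on $F$ obtained from $Q$ by redirecting to $\partial$ all jumps that leave $F$. Then $\|Q^F\|\le L$. Since $P_\varphi$ sends no mass out of $F$, (11) bounds the redirected rate in each row by $e^L\xi$. With $\iota$ the $|F|\times S$ inclusion matrix, this gives
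$$\|\iota Q-Q^F\iota\|\le2e^L\xi. \tag{14}$$
Duhamel's formula reads
$$\iota e^Q-e^{Q^F}\iota=\int_0^1e^{(1-t)Q^F}(\iota Q-Q^F\iota)e^{tQ}\,dt.$$
Therefore $\|e^{Q^F}-(P_\varphi)_F\|\le(1+2e^L)\xi$.

*Step 3: finitely many local problems.* The size of $F$ is bounded by an absolute constant. The numbers $\lambda,\omega,\delta$ are fixed, and the vectors $p_{ji},q_{ji}$ come from a fixed finite set. Up to relabeling, only finitely many matrices $(P_\varphi)_F$ occur as $\varphi$ and the clause vary.

For each of them, the generators on $F$ of norm at most $L$ form a compact set. On the compact subset at distance at least $\eta/2$ from $\mathcal L((P_\varphi)_F)$, the continuous function $Q'\mapsto\|e^{Q'}-(P_\varphi)_F\|$ is bounded away from zero. So, if $\xi$ is small enough in terms of $\eta$ and $\Lambda$, every $Q^F$ is within $\eta/2$ of an element of $\mathcal L((P_\varphi)_F)$. By Lemma A.3, that element encodes an assignment satisfying the clause.

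*Step 4: gluing.* The rate of $Q$ from the first to the second state of variable rotor $i$ is within $\eta/2$ of $(\omega+\pi\sigma_i)/2$. The two possible values differ by $\pi$. All patches containing the rotor therefore give it the same sign.

The local assignments thus form one satisfying assignment $\sigma$. By (14), $\|Q-Q_\sigma\|\le\eta/2+2e^L\xi$. This is at most $\eta$ once $\xi$ is small enough. ∎

Step 1 and (11) also apply with the identity in place of $P_\varphi$. They give
$$\|e^Q-I\|\le\xi\le e^{-7}/2\quad\Longrightarrow\quad\|Q\|\le2e^L\xi. \tag{15}$$

*Proof of Corollary 4.3.* Every CNF formula can be made sparse with linear growth and without changing its number of solutions. First evaluate long clauses by binary gates, with a new variable and defining clauses for each gate. Then replace the occurrences of each repeated variable by distinct copies joined in a cycle of implications (Tovey, 1984).

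So satisfiability of sparse formulas is NP-hard. A satisfiable $\varphi$ gives a generator in $\mathsf{Gen}_S(\Lambda)$. For unsatisfiable $\varphi$, (5) with $\eta=1$ shows that no embeddable matrix is within the corresponding $\xi$ of $P_\varphi$. ∎

## C THRESHOLD PROOFS

We use a standard sampling bound. A distribution with at most $s$ atoms is estimated to $\ell_1$-error $\xi$, with failure probability $p$, by $O((s+\log(1/p))/\xi^2)$ draws.

We also use a perturbation fact. Let $t=\sum_jk_j\Delta_j$ with fixed integers $k_j$, so that $e^{tQ}=\prod_j(e^{\Delta_jQ})^{k_j}$. For $Q\in\mathsf{Gen}_S(\Lambda)$ we have $\|e^{-\Delta_jQ}\|\le e^{2\Lambda\Delta_j}$. Neumann series and telescoping show that, for small $\xi$ and arbitrary matrices $X_j$,
$$\max_j\|X_j-e^{\Delta_jQ}\|\le\xi\quad\Longrightarrow\quad\Big\|\prod_jX_j^{k_j}-e^{tQ}\Big\|\le C\xi. \tag{16}$$
Neither $C$ nor the admissible range of $\xi$ depends on $S$ or $Q$.

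*Proof of Proposition 2.1.* The integer span of $D$ contains either $t=\tau_\star$ or some $t\in(0,\pi/\Lambda)$. For each action, sampling and (16) estimate $P=e^{tQ}$ to error $O(\xi)$ in polynomial time. If $t=\tau_\star$, this is the target kernel.

Otherwise write $Q=\Lambda(M-I)$ with $M$ stochastic, and fix $1<\varrho<\pi/(t\Lambda)$. For $u\in[0,1]$, the function $f_u(z)=1-u+ue^{t\Lambda(z-1)}$ has no zero on $|z|\le\varrho$, because the exponential avoids $(-\infty,0]$. By Cauchy's estimate, the Taylor coefficients of $1/f_u$ are $O(\varrho^{-k})$, uniformly in $u$. Since $\|M^k\|=1$, the norm of $((1-u)I+uP)^{-1}$ is bounded independently of $S$.

The scalar integral formula for the principal logarithm now gives
$$tQ=\int_0^1(P-I)\big((1-u)I+uP\big)^{-1}du.$$
The integrand is Lipschitz in $u$ and locally Lipschitz in $P$, with dimension-free constants. A Riemann sum with $\lceil1/\xi\rceil$ nodes, applied to the estimate of $P$, estimates $Q$ to error $O(\xi)$. A truncated exponential series then estimates $e^{\tau_\star Q}$ to error $O(\xi)$.

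In either case, replace each estimated row by a nearest probability vector in $\ell_1$, and plan by backward induction. Every policy's value changes by $O(H\xi)$, so the regret is $O(H\xi)$. Take $\xi$ to be a small multiple of $\varepsilon/H$. ∎

*Proof of Theorem 5.1.* Set $h=1$. The source durations are then positive integers with greatest common divisor $1$.

For part 1, apply (16) with $t=1$ and with $X_j$ the source kernels of a competing generator. Then use (5) for the risky action and (15) for the safe action. The satisfying assignment is unique, so the competing generators are close to the true ones.

For part 2, every row of every source kernel is supported in a clause patch, and so has $O(1)$ atoms. Thus $O(S\log S)$ queries estimate all source kernels to any fixed error $\xi/2$ with probability at least $2/3$. For each action, choose $\widehat Q\in\mathsf{Gen}_S(\Lambda)$ to minimize the largest distance between its source kernels and the empirical ones.

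Its kernels are within $\xi$ of the truth, so part 1 gives $\|\widehat Q-Q\|\le\eta$. Duhamel's formula gives $\|e^{r\widehat Q}-e^{rQ}\|\le r\eta$. The greedy policy therefore has regret at most $2r\eta$. Take $\eta=\varepsilon/(2r)$.

For part 3, suppose that such a learner exists. Given a formula, convert it to a sparse formula $\varphi$ with the same number of solutions. Compute the rational matrices $P_\varphi^{\Delta_j}$. Give them to the learner, and use them and the identity to answer its queries, with negligible sampling error. Stop the learner at its time bound.

If $\varphi$ has a unique solution $\sigma$, this simulates a member of $\mathcal H$. By (4), a policy with regret at most $\gamma_r$ plays risky at witness $i$ exactly when $\sigma_i\sin(\pi r)>0$. Read off an assignment and accept if it satisfies $\varphi$.

This procedure never accepts an unsatisfiable formula. It accepts a uniquely satisfiable one with probability above $1/2$. By Valiant & Vazirani (1986), a polynomial-time procedure with these properties implies $\mathsf{NP}=\mathsf{RP}$. ∎

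**Remark C.1 (Fixed start and positive rates).** Part 3 also holds for a learner that must succeed only at one given start state. Run it repeatedly at each witness and take majority votes.

Hardness also persists when all risky rates are positive. Fix a small $\theta>0$ with $e^{-\theta}\in\mathbb Q$. Let the probability vector $\nu$ be proportional to $w^2$ on inlets, $w$ on rotor states, $1$ on outlets and $S$ on $\partial$. Rotor blocks have negative column sums, and all states except $\partial$ have bounded in-degree. So, for small rational $w>0$ independent of $S$ and $\sigma$, we have $\nu^\top Q_\sigma\le\frac\theta2\nu^\top$ entrywise.

Put $\Pi=\mathbf 1\nu^\top$ and $Q^\circ=(I-\Pi)(Q_\sigma-\theta I)$. This is a generator with positive off-diagonal entries, and $\|Q^\circ-Q_\sigma\|\le2\theta$. Since $Q_\sigma\Pi=0$,
$$e^{Q^\circ}=\Pi+e^{-\theta}(I-\Pi)P_\varphi,$$
which can be computed without $\sigma$. For small $\theta$, the exit rates remain below $\Lambda$ and the witness gaps remain above $\gamma_r$. The reduction therefore applies unchanged. By (5), the optimal witness actions remain stably identified, although the generator need no longer be unique.

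## D TIME–QUERY TRADEOFF PROOFS

**Lemma D.1.** *Under rETH there is $c_1>0$ such that no randomized algorithm running in time $O(2^{c_1S})$ finds, with probability at least $1/2$, the solution of every uniquely satisfiable sparse formula $\varphi$. Here $S$ is the dimension of $P_\varphi$.*

*Proof.* Calabro et al. (2008) prove the following. If 3-SAT with at most one solution has a randomized $O(2^{\epsilon n})$ algorithm for every $\epsilon>0$, then so does 3-SAT.

The sparsification lemma of Impagliazzo et al. (2001) writes a 3-CNF formula as a disjunction of at most $2^{\epsilon n}$ 3-CNF formulas on the same variables, each with $O_\epsilon(n)$ clauses. It takes time $2^{\epsilon n}\mathrm{poly}(n)$. If the original formula has at most one solution, so does each disjunct. Converting a disjunct to sparse form gives $S=O_\epsilon(n)$.

If the lemma failed for every $c_1$, we could solve all disjuncts and verify the results in total time $O(2^{2\epsilon n})$, for every $\epsilon>0$. This contradicts rETH. ∎

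*Proof of Theorem 6.1, part 1.* Set $h=1$, and let $\sigma$ be the unique solution of $\varphi$. Let $\mathbb P$ be the law of the learner's run on the true model. Let $\mathbb P_0$ be its law when each risky query at ratio $u$ is answered from $P_\varphi^k$, where $k$ is the integer nearest to $u$. Safe queries are unchanged. The law $\mathbb P_0$ can be simulated from $\varphi$ alone.

The matrices $e^{uQ_\sigma}$ and $P_\varphi^k=e^{kQ_\sigma}$ have the same support, because both times are positive. By Lemma A.2 they differ by at most $7\kappa$ in norm. There are finitely many patch types and $k\le u_0$, so the positive entries of $P_\varphi^k$ are at least some $p_0>0$ independent of $\varphi$.

Each true response therefore has $\chi^2$-divergence at most $C\kappa^2$ from its simulated version, with $C=49/p_0$. The learner's own choices cancel from the likelihood ratio. Conditioning on one query at a time gives
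$$\mathbb E_0\big[(d\mathbb P/d\mathbb P_0)^2\big]\le(1+C\kappa^2)^N\le e^{C\kappa^2N}.$$
Let $E$ be the event that the output policy reveals $\sigma$ through (4). Since $\mathbb P(E)\ge2/3$, the Cauchy–Schwarz inequality gives
$$\mathbb P_0(E)\ge\tfrac49e^{-C\kappa^2N}.$$

Put $c=c_1/4$, taking $c_1$ rational, and suppose that (6) fails for all large $S$. Then $T\le e^{cS}$ and $\mathbb P_0(E)\ge\frac49e^{-cS}$. Run $\lceil5e^{cS}\rceil$ independent simulations, each cut off after $e^{cS}$ steps of the learner, and test each resulting assignment. Using polynomially many random bits per response makes the total sampling error negligible.

This finds $\sigma$ with probability above $1/2$, in time $e^{2cS}\mathrm{poly}(S)=O(2^{c_1S})$. That contradicts Lemma D.1. ∎

*Proof of Theorem 6.1, part 2.* Set $h=1$ and fix an action. Write $P=e^Q$ and $P'=e^{(1+\kappa)Q}$, and let $g\in[0,1]^S$ be the terminal reward. Taylor's formula with integral remainder gives
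$$\big\|\kappa^{-1}P^{-1}(P'-P)-Q\big\|=\big\|\kappa^{-1}(e^{\kappa Q}-I)-Q\big\|\le2\Lambda^2\kappa.$$
Since $\|Q\|\le2\Lambda$, there is $k_0$, depending only on $\varepsilon,\Lambda,r$, such that $\sum_{k\le k_0}r^kQ^k/k!$ is within $\varepsilon/4$ of $e^{rQ}$.

Fix a small $\xi>0$. Estimate $P$ by $\widehat P$ to error $\xi$, using $O(S(s+\log S)/\xi^2)$ queries. Starting from $v_0=g$, define
$$v_{k+1}=\widehat P^{-1}\widehat w_k\qquad(0\le k<k_0),$$
where $\widehat w_k$ is the empirical estimate of $\kappa^{-1}(P'-P)v_k$ from fresh samples.

Conditionally on $v_k$, Hoeffding's inequality shows that $O(\kappa^{-2}\xi^{-2}\log(Sk_0))$ queries per state give sup-norm error at most $\xi\|v_k\|_\infty$. Choose the constants so that all estimates, for both actions, hold together with probability at least $2/3$.

On this event, the bounds $\|P^{-1}\|\le e^{2\Lambda}$ and $\|\kappa^{-1}(P'-P)\|\le2\Lambda$ give
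$$\|v_{k+1}-Qv_k\|_\infty\le C_\Lambda(\xi+\kappa)\|v_k\|_\infty.$$
By induction, $\|v_k-Q^kg\|_\infty=O(\xi+\kappa)$ for $k\le k_0$, with a constant independent of $S$. Choose $\xi$ and $\kappa_0$ small in terms of $\varepsilon,\Lambda,r$. Then $\sum_{k\le k_0}r^kv_k/k!$ is within $\varepsilon/2$ of $e^{rQ}g$ for both actions, so the greedy policy has regret at most $\varepsilon$.

The total number of queries is $O(Ss+\kappa^{-2}S\log S)$. The computation consists of sample averages, two matrix inversions and a constant number of matrix–vector products. ∎
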